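# The number of nonzero singular values of a tensor and the rank it measures after generic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a real matrix is the number of its nonzero singular values. In this paper we study the same count for the complex H-singular values of a tensor $\mathcal A$ of size $n_1\times\cdots\times n_d$. We count them with their algebraic multiplicities in the symmetric embedding of $\mathcal A$, and divide by $(d-1)^{N-1}$, where $N=n_1+\cdots+n_d$. For every tensor the result is at most $d$ times the partition rank, and the constant $d$ is optimal. After a generic diagonal scaling the count becomes a rank function. It is independent of the bases, additive under direct sums and monotone under restriction, and it equals the geometric rank and the partition rank up to factors depending only on $d$. For $d\ge3$ the same value is the limit of the unscaled counts along blow-ups of $\mathcal A$. We also determine, over all complex square tensors of a given order and dimension, the least algebraic multiplicity of an eigenvalue with a given geometric multiplicity. Finally, we find the exact count for a generic tensor.

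*MSC:* 15A18; 15A69; 14C17

*Keywords:* Singular value; Eigenvalue; Symmetric embedding; Multiplicity; Partition rank; Geometric rank

## 1. Introduction

For a complex square tensor $\mathcal T=(t_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$, put
$$(\mathcal Tx^{m-1})_i=\sum_{i_2,\dots,i_m}t_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[m-1]})_i=x_i^{m-1}.$$
An eigenvalue of $\mathcal T$ is a number $\lambda$ for which $\mathcal Tx^{m-1}=\lambda x^{[m-1]}$ has a nonzero solution [15,17]. The eigenvalues are the roots of the characteristic polynomial $\operatorname{Res}(\lambda x^{[m-1]}-\mathcal Tx^{m-1})$, which has degree $n(m-1)^{n-1}$. The algebraic multiplicity $\operatorname{am}(\lambda)$ is the multiplicity of the root, and the geometric multiplicity $\operatorname{gm}(\lambda)$ is the dimension of the solution set in $\mathbb C^n$. We write $\operatorname{nz}(\mathcal T)$ for the number of nonzero eigenvalues, counted with algebraic multiplicity.

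A general tensor $\mathcal A\in\mathbb C^{n_1\times\cdots\times n_d}$, $d\ge2$, defines a multilinear form $F_{\mathcal A}(x)=\mathcal Au_1\cdots u_d$ in the $N=n_1+\cdots+n_d$ variables $x=(u_1,\dots,u_d)$. Its H-singular values are the numbers $\sigma$ such that
$$\nabla_{u_k}F_{\mathcal A}=\sigma u_k^{[d-1]},\qquad k=1,\dots,d,$$
for some nonzero $u_1,\dots,u_d$ [3,15]. Here we admit complex solutions. The symmetric embedding $\operatorname{sym}(\mathcal A)$ of Ragnarsson and Van Loan [18] is the symmetric tensor of order $d$ and dimension $N$ with
$$\operatorname{sym}(\mathcal A)x^{d-1}=(d-1)!\,\nabla F_{\mathcal A}(x).$$
Chen, Qi, Yang and Yang [3, Theorem 5.9] showed that the nonzero eigenvalues of $\operatorname{sym}(\mathcal A)$ are the nonzero H-singular values multiplied by $(d-1)!$. Their proof also applies over $\mathbb C$. They used this correspondence to compute the largest singular value of a nonnegative tensor.

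For a real matrix, $\operatorname{nz}(\operatorname{sym}(A))=2\operatorname{rank}A$. This suggests a question: how many nonzero eigenvalues does $\operatorname{sym}(\mathcal A)$ have, and which rank of $\mathcal A$ does this number measure?

The closest result that we know is due to Hu and Ye [11, Theorem 4.2]. They proved that a symmetric tensor of marginal rank $k$ has at most $k(m-1)^{n-1}$ nonzero eigenvalues, with equality for a generic such tensor. For $\operatorname{sym}(\mathcal A)$ the marginal rank is the sum of the ranks of the $d$ unfoldings. When $d\ge3$, this is unbounded even on tensors of partition rank one. Hu and Ye also conjectured that
$$\operatorname{am}(\lambda)\ge \operatorname{gm}(\lambda)(m-1)^{\operatorname{gm}(\lambda)-1},\tag{1.1}$$
together with a version summed over the components of the solution set. Cooper and Fickes [6] verified this for the zero eigenvalue of loose 3-uniform hyperpaths. Recently Doğan, Tsigaridas and Zafeirakopoulos [7] described the multiplicity of the resultant through projective degrees, and proved the conjecture and a scheme-theoretic refinement of it. Multiplicities of discriminants had been studied by Aluffi and Cukierman [1]. For the Euclidean notion of singular value, Friedland and Ottaviani [9] counted the singular tuples of a generic tensor.

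In this paper we study the normalized count
$$s(\mathcal A)=\frac{\operatorname{nz}(\operatorname{sym}(\mathcal A))}{(d-1)^{N-1}}.$$
A *diagonal scaling* multiplies each slice of $\mathcal A$, in each direction, by a nonzero number. Positive scalings preserve nonnegativity and the zero pattern. We show that a generic scaling gives $s$ a value $r(\mathcal A)\ge s(\mathcal A)$ which is invariant under all changes of bases, although the singular values are not. The function $r$ is additive and monotone, and
$$\frac d{d-1}\operatorname{GR}(\mathcal A)\le r(\mathcal A)\le\min\{2(d-1)\operatorname{GR}(\mathcal A),\ d\operatorname{PR}(\mathcal A)\},\tag{1.2}$$
where GR and PR denote the geometric rank and the partition rank. For $d=2$ this reads $r(A)=2\operatorname{rank}A$. The upper bounds hold for $s(\mathcal A)$ without any scaling. The lower bound does not, as Example 6.3 shows.

The proof also gives the best possible lower bound for $\operatorname{am}(\lambda)$ in terms of $m$, $n$ and $\operatorname{gm}(\lambda)$, over all complex square tensors. It is strictly stronger than (1.1) whenever $m\ge3$ and $1<\operatorname{gm}(\lambda)<n$.

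Section 2 collects the tools. Section 3 treats square tensors, first general ones and then symmetric ones. In Section 4 we prove (1.2) and discuss blow-ups and zero patterns. Section 5 gives the count for a generic tensor, and Section 6 contains examples.

Throughout, tensors are denoted by calligraphic letters, and $q$ is the order minus one. Thus $q=m-1$ for $\mathcal T$ and $q=d-1$ for $\mathcal A$. We put $\kappa_d=(d/(d-1))^{d-1}$. "Generic" means outside a proper algebraic subset, so a statement about generic scalings holds for almost all positive scalings.

## 2. Preliminaries

We use two notions of rank.

**Definition 2.1.** (See [16].) The partition rank $\operatorname{PR}(\mathcal A)$ is the least $p$ such that $F_{\mathcal A}=\sum_{j=1}^pG_jG_j'$, where $G_j$ and $G_j'$ are multilinear forms in complementary nonempty subsets of $\{u_1,\dots,u_d\}$.

**Definition 2.2.** (See [14].) The geometric rank $\operatorname{GR}(\mathcal A)$ is the codimension of $\{\nabla_{u_k}F_{\mathcal A}=0\}$ in $\prod_{l\ne k}\mathbb C^{n_l}$. By [14], it does not depend on $k$.

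Cohen and Moshkovitz [4, Corollary 3] proved that over an algebraically closed field
$$\operatorname{PR}(\mathcal A)\le(2^{d-1}-1)\operatorname{GR}(\mathcal A).\tag{2.1}$$

The resultant of forms $P_1,\dots,P_n$ of positive degrees $e_1,\dots,e_n$ in $n$ variables vanishes exactly when they have a common nonzero root. It is normalized by $\operatorname{Res}(x_1^{e_1},\dots,x_n^{e_n})=1$.

**Lemma 2.1.** (See [12].)

(a) *The resultant is multiplicative in each $P_j$, and homogeneous of degree $\prod_{l\ne j}e_l$ in its coefficients. It is unchanged when a multiple of another $P_l$ by a form of degree $e_j-e_l$ is added to $P_j$.*

(b) *The substitution $x\mapsto Bx$ multiplies it by $(\det B)^{e_1\cdots e_n}$. If all degrees equal $q$, replacing $P$ by $AP$ multiplies it by $(\det A)^{q^{n-1}}$.*

(c) *If $P_1,\dots,P_k$ involve only $x_1,\dots,x_k$, and a bar means setting these variables to zero, then*
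$$\operatorname{Res}(P)=\operatorname{Res}(P_1,\dots,P_k)^{e_{k+1}\cdots e_n}\operatorname{Res}(\bar P_{k+1},\dots,\bar P_n)^{e_1\cdots e_k}.$$

Let $V$ be the space of $n$-tuples of forms of degree $q$ in $n$ variables. Call $g\in V$ *regular* if $\operatorname{Res}(g)\ne0$. For $f,g\in V$ write
$$\operatorname{Res}(\lambda g-f)=\sum_{k}p_k(f,g)\lambda^{nq^{n-1}-k}.$$
Each $p_k$ is a polynomial, homogeneous in $g$, and $p_0=\operatorname{Res}(g)$. For regular $g$, the number of nonzero roots is $\operatorname{nz}(f,g)=\max\{k:p_k(f,g)\ne0\}$.

If the scheme
$$\{([x],\lambda)\in\mathbb P^{n-1}\times\mathbb C^*: f(x)=\lambda g(x)\}\tag{2.2}$$
is finite, then its length is $\operatorname{nz}(f,g)$. This standard fact follows from the projection formula [10], since the variety $\{(P,[x]):P(x)=0\}$ maps birationally onto $\{\operatorname{Res}=0\}$.

**Definition 2.3.** For $f\in V$ let $r(f)=q^{1-n}\max\{\operatorname{nz}(f,g): g\text{ regular}\}$.

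For $f=\mathcal Tx^{m-1}$ we have $\operatorname{nz}(\mathcal T)=\operatorname{nz}(f,x^{[q]})\le q^{n-1}r(f)$.

**Lemma 2.2.** *The maximum in Definition 2.3 is attained for generic $g$, and each set $\{f:r(f)\le t\}$ is Zariski closed. For invertible $A,B$ we have $\operatorname{nz}(Af\circ B,Ag\circ B)=\operatorname{nz}(f,g)$ and $r(Af\circ B)=r(f)$. For arbitrary square $A,B$ we have $r(Af\circ B)\le r(f)$.*

**Proof.** The number $q^{n-1}r(f)$ is the largest $k$ for which $p_k(f,\cdot)$ is not the zero polynomial. This gives the first sentence. The second follows from Lemma 2.1(b), and the third from closedness and the density of invertible matrices. □

For $f\ne0$ let $\Gamma_f\subset\mathbb P^{n-1}\times\mathbb P^{n-1}$ be the closure of the graph of $[x]\mapsto[f(x)]$. Its multidegrees $\mu_0(f),\dots,\mu_{n-1}(f)$ are the *projective degrees* of $f$. Thus $\mu_i(f)$ is the number of points with $f(x)\ne0$ at which $n-1-i$ generic linear forms and $i$ generic linear combinations of the $f_l$ vanish. Put $\mu_i(0)=0$.

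The description of the multiplicity of the resultant by projective degrees is the subject of [7]. We include a proof of the form of it that we need.

**Lemma 2.3.** *For every regular $g$ and generic invertible $A,B$,*
$$q^{1-n}\operatorname{nz}(f,Ag\circ B)=\sum_{i=0}^{n-1}\mu_i(f)q^{-i}=r(f).$$

**Proof.** We may assume $f\ne0$. The graph of $Ag\circ B$ is a generic translate of $\Gamma_g$, and $\mu_i(g)=q^i$. By Kleiman's transversality theorem [13], it meets $\Gamma_f$ transversally, only at points with $f(x)\ne0$, and in $\sum_i\mu_i(f)q^{n-1-i}$ points. Eliminating $\lambda$ identifies this intersection with the scheme (2.2) for $Ag\circ B$. This proves the first equality. If $g$ attains the maximum in Definition 2.3, then so does $Ag\circ B$ for generic $A,B$, which proves the second. □

## 3. The nonzero eigenvalues of a square tensor

In this section we bound $r(f)$ for every $f$. We then show that for a symmetric tensor the maximum in Definition 2.3 is reached by diagonal scaling alone.

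### 3.1. The general case

For $0\le c\le n$ define, with $0^0=1$,
$$R(n,c)=\sum_{i=0}^{n-1}q^{-i}\sum_{j=0}^{\min(i,c-1)}\binom ij(q-1)^{i-j}.$$
The $i$th term is the probability of fewer than $c$ successes in $i$ independent trials with success probability $1/q$.

**Theorem 3.1.** *Let $f\in V$, and let $c$ be the codimension of $\{f=0\}$ in $\mathbb C^n$. Then*
$$c\le r(f)\le R(n,c)\le qc.$$
*For every $0\le c\le n$ there is a tensor $\mathcal T$, not necessarily symmetric, such that $\{\mathcal Tx^{m-1}=0\}$ has codimension $c$ and $\operatorname{nz}(\mathcal T)=q^{n-1}R(n,c)$.*

**Proof.** For $i<c$, a generic $\mathbb P^i$ misses the zeros of $f$, so $\mu_i(f)=q^i$. Lemma 2.3 gives $r(f)\ge c$. The last inequality follows from $\sum_{i\ge j}\binom ij(q-1)^{i-j}q^{-i}=q$. The cases $c=0$ and $c=n$ are immediate, with the zero tensor and the identity tensor as examples. Assume $0<c<n$.

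Let $Z$ be an irreducible component of $\{f=0\}$ of dimension $n-c$. It is a cone, of degree $\delta$ say. Choose a linear subspace $L$ of dimension $c$ with $L\cap Z=\{0\}$. The join $Y=\mathbb P(Z\times L)$ is irreducible of dimension $n-1$ and degree $\delta$. The linear projection
$$\pi:Y\to\mathbb P^{n-1},\qquad [z:y]\mapsto[z+y],$$
is defined everywhere, so it is finite of degree $\delta$.

Let $X\subset Y\times\mathbb P(L)$ be the closure of the graph of $[z:y]\mapsto[y]$. Let $H$ and $K$ be the hyperplane classes pulled back from the two factors. For a subspace $L'\subset L$ of codimension $j<c$, the variety $\mathbb P(Z\times L')$ again has degree $\delta$. Hence
$$H^{n-1-j}K^j=\delta\quad(j<c),\qquad K^j=0\quad(j\ge c).\tag{3.1}$$

Since $f$ vanishes on $Z$, we can write
$$f_l(z+y)=\sum_{k=1}^cy_kf_{lk}(z,y)\qquad(z\in Z,\ y\in L),$$
where the $y_k$ are coordinates on $L$ and the $f_{lk}$ are forms of degree $q-1$. Let $\eta_k$ be the corresponding coordinates on $\mathbb P(L)$. Then $\psi_l=\sum_k\eta_kf_{lk}$ is a section of the globally generated line bundle $M=(q-1)H+K$. Where $y\ne0$, the vectors $\psi$ and $f\circ\pi$ differ by a nonzero scalar factor.

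Take the generic equations that define $\mu_i(f)$. Their $\mu_i(f)$ solutions avoid any prescribed proper closed subset, so each has $\delta$ distinct preimages under $\pi$, all with $y\ne0$. These preimages are isolated common zeros on $X$ of $n-1-i$ sections of $H$ and $i$ sections of $M$. For globally generated line bundles, the number of isolated common zeros is at most the intersection number [10, Chapter 12]. By (3.1),
$$\delta\mu_i(f)\le H^{n-1-i}M^i=\delta\sum_{j=0}^{\min(i,c-1)}\binom ij(q-1)^{i-j}.\tag{3.2}$$
Lemma 2.3 now gives $r(f)\le R(n,c)$.

For sharpness, let $Z$ be linear and define $f$ by choosing the $f_{lk}$ generically. Since $\dim X=n-1$, the $n$ sections $\psi_l$ have no common zero. Hence $\{f=0\}=Z$, and $\psi$ defines a morphism that pulls the hyperplane class back to $M$. So equality holds in (3.2). By Lemmas 2.2 and 2.3 with $g=x^{[q]}$, a tensor with $\mathcal Tx^{m-1}=A^{-1}f(B^{-1}x)$ has the required properties for generic $A,B$. □

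**Corollary 3.1.** *Let $\lambda$ be an eigenvalue of a complex tensor of order $m$ and dimension $n$, and put $\gamma=\operatorname{gm}(\lambda)$. Then*
$$\operatorname{am}(\lambda)\ge q^{n-1}\bigl(n-R(n,n-\gamma)\bigr).\tag{3.3}$$
*For all $m\ge2$ and $1\le\gamma\le n$, some tensor attains equality.*

**Proof.** Apply Theorem 3.1 to $f=\mathcal Tx^{m-1}-\lambda x^{[q]}$. □

**Remark.** Put $c=n-\gamma$. Then $n-R(n,c)$ is the sum, over $c\le i<n$, of the probability of at least $c$ successes in $i$ trials. Each of these $\gamma$ terms is at least $q^{-c}$, which gives (1.1). A term is strictly larger when $q\ge2$ and $i>c\ge1$. For instance, if $m=3$, $n=10$ and $\gamma=7$, then (1.1) gives $448$, while the true minimum is $2116$. Corollary 3.1 uses only the dimension of the solution set, and it does not replace the componentwise bounds of [7].

Another bound is available when the entries of $f$ lie in an ideal with few generators.

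**Proposition 3.1.** *Suppose that all $f_l$ lie in the ideal generated by forms $G_1,\dots,G_k$ of degrees $1\le a_j\le q$. Then $r(f)\le q\sum_j1/a_j$.*

**Proof.** Write $f=\sum_jG_jb_j$, where $b_j$ is an $n$-tuple of forms of degree $q-a_j$. Put $a=\prod_ja_j$, fix a regular $g$, and introduce new variables $y_1,\dots,y_k$. By Lemma 2.1(c) and (a),
$$\operatorname{Res}(\lambda g-f)^a=\operatorname{Res}\Bigl(\lambda g-\sum_jy_j^{a_j}b_j,\ y_1^{a_1}-G_1,\dots,y_k^{a_k}-G_k\Bigr).$$
For $\lambda>0$ substitute $y_j\mapsto\lambda^{1/a_j}y_j$. This multiplies the resultant by $\lambda^{aq^n\sum1/a_j}$. After the substitution all coefficients are polynomials in $\lambda$, and the first $n$ forms are divisible by $\lambda$. So the new resultant is divisible by $\lambda^{anq^{n-1}}$. Therefore $\operatorname{Res}(\lambda g-f)$ vanishes at $0$ to order at least $nq^{n-1}-q^n\sum_j1/a_j$. □

### 3.2. The symmetric case

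For an invertible diagonal matrix $D$, let $\mathcal T_D$ have entries $t_{i_1\cdots i_m}D_{i_1i_1}\cdots D_{i_mi_m}$. If $f=\mathcal Tx^{m-1}$, then $\mathcal T_Dx^{m-1}=Df(Dx)$. By Lemma 2.2,
$$\operatorname{nz}(\mathcal T_D)=\operatorname{nz}(f,D^{-m}x^{[q]}).\tag{3.4}$$
In general no scaling attains $q^{n-1}r(f)$: a nilpotent Jordan block stays nilpotent. If $\mathcal T$ is symmetric, however, then $f$ is a gradient, and the following theorem applies.

**Theorem 3.2.** *Let $F$ be a form of degree $m\ge2$ and let $f=\nabla F$. Then*
$$\operatorname{nz}(f,Wx^{[q]})=q^{n-1}r(f)$$
*for a generic diagonal matrix $W$. Consequently, if $\mathcal T$ is symmetric, then $\operatorname{nz}(\mathcal T_D)=q^{n-1}r(\mathcal Tx^{m-1})$ for generic $D$.*

**Proof.** Let $k=q^{n-1}r(f)$, and regard the diagonal entries $w_1,\dots,w_n$ of $W$ as indeterminates. We must show that $p_k(f,Wx^{[q]})\ne0$. Suppose the contrary, and choose $h\in V$ with $p_k(f,h)\ne0$.

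Let $\mathbb K$ be an algebraic closure of $\mathbb C(w_1,\dots,w_n)$. We work in the algebraically closed field of Puiseux series in $\epsilon$ over $\mathbb K$, with its valuation $v$. Put $g=Wx^{[q]}+\epsilon h$ and consider
$$\sum_{j=0}^kp_j(f,g)\lambda^{k-j}.$$
This is $\operatorname{Res}(\lambda g-f)$ divided by a power of $\lambda$. Its leading coefficient has valuation $0$. Its constant term is divisible by $\epsilon$. That term is nonzero, because by homogeneity its top coefficient in $\epsilon$ is $p_k(f,h)$. Hence there is a root $\lambda\ne0$ with $\alpha=v(\lambda)>0$.

Choose $x$ with $\nabla F(x)=\lambda g(x)$ and $\min_jv(x_j)=0$. Let $\bar x\in\mathbb K^n\setminus\{0\}$ be its constant term. Euler's identity and the chain rule give
$$mF(x)=\lambda\,g(x)\cdot x,\qquad \partial(F(x))=\lambda\,g(x)\cdot\partial x\tag{3.5}$$
for every $\mathbb C$-derivation $\partial$ of the field.

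First take $\partial=\epsilon\,\mathrm d/\mathrm d\epsilon$. Then $v(\partial x_j)>0$ for all $j$, so $v(\partial(F(x)))>\alpha$. The first identity in (3.5) gives $v(F(x))\ge\alpha>0$, and this derivation preserves every positive valuation. Therefore $v(F(x))>\alpha$. Using the first identity again, we get
$$\sum_jw_j\bar x_j^m=0.\tag{3.6}$$

Next take $\partial=\partial/\partial w_l$, extended to $\mathbb K$ and applied to each coefficient. It does not lower valuations, so again $v(\partial(F(x)))>\alpha$. The second identity in (3.5) gives
$$\sum_jw_j\bar x_j^{m-1}\,\partial\bar x_j=0.$$
Applying $\partial$ to (3.6) now leaves $\bar x_l^m=0$. This holds for every $l$, contradicting $\bar x\ne0$. The last assertion follows from (3.4). □

For a form $F$ we write $r(F)=r(\nabla F)$.

**Corollary 3.2.** *Let $F$ and $G$ be forms of degree $m$.*

(a) *If they are in disjoint sets of variables, then $r(F+G)=r(F)+r(G)$. In particular, unused variables do not affect $r$.*

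(b) *For every linear map $B:\mathbb C^{n'}\to\mathbb C^n$, we have $r(F\circ B)\le r(F)$.*

(c) *In all cases $r(F+G)\le r(F)+r(G)$.*

**Proof.** (a) Let the two sets have $n$ and $n'$ variables. For diagonal $W$ and $W'$, Lemma 2.1(c) shows that the count for $F+G$ and $W\oplus W'$ is
$$q^{n'}\operatorname{nz}(\nabla F,Wx^{[q]})+q^n\operatorname{nz}(\nabla G,W'y^{[q]}).$$
Take $W,W'$ generic, apply Theorem 3.2 to all three forms, and divide by $q^{n+n'-1}$.

(b) By adding unused variables we may assume that $B$ is square. Then $\nabla(F\circ B)=B^T(\nabla F)\circ B$, and Lemma 2.2 applies.

(c) Restrict $F(x)+G(y)$ to $x=y$. □

## 4. Singular values and rank

We now apply Section 3 to the symmetric embedding. Put $r(\mathcal A)=r(F_{\mathcal A})$. The factor $(d-1)!$ does not affect any of the counts.

### 4.1. The rank function

A *restriction* of $\mathcal A$ is a tensor whose form is $F_{\mathcal A}(B_1u_1,\dots,B_du_d)$ for some linear maps $B_k$.

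**Theorem 4.1.** *Let $\mathcal A$ and $\mathcal B$ be complex tensors of order $d\ge2$.*

(a) *Every diagonal scaling $\mathcal A'$ of $\mathcal A$ satisfies $s(\mathcal A')\le r(\mathcal A)$, with equality for a generic scaling.*

(b) *The function $r$ is invariant under changes of bases in the $d$ modes and does not increase under restriction. In each format, the sets $\{r\le t\}$ are Zariski closed.*

(c) *We have $r(\mathcal A\oplus\mathcal B)=r(\mathcal A)+r(\mathcal B)$. If the formats agree, then $r(\mathcal A+\mathcal B)\le r(\mathcal A)+r(\mathcal B)$.*

**Proof.** The embeddings of the scalings of $\mathcal A$ are exactly the tensors $\operatorname{sym}(\mathcal A)_D$. So (a) follows from (3.4) and Theorem 3.2. Parts (b) and (c) follow from Lemma 2.2 and Corollary 3.2. □

The next theorem identifies the rank that $r$ measures.

**Theorem 4.2.** *Every complex tensor $\mathcal A$ of order $d\ge2$ satisfies (1.2). In particular,*
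$$\frac{d}{(d-1)(2^{d-1}-1)}\operatorname{PR}(\mathcal A)\le r(\mathcal A)\le d\operatorname{PR}(\mathcal A).$$

**Proof.** Write $F=F_{\mathcal A}=\sum_{j=1}^pG_jG_j'$ with $p=\operatorname{PR}(\mathcal A)$. All partial derivatives of $F$ lie in the ideal generated by the $G_j$ and $G_j'$. If $a+b=d$ and $a,b\ge1$, then $1/a+1/b\le d/q$. Proposition 3.1 therefore gives $r(\mathcal A)\le dp$.

Let $c$ be the codimension of $\{\nabla F=0\}$ in $\mathbb C^N$, and put $\gamma=\operatorname{GR}(\mathcal A)$. Theorem 3.1 gives $c\le r(\mathcal A)\le qc$. For (1.2) it remains to show that
$$\frac d{d-1}\gamma\le c\le2\gamma.$$

Write $F=u_d\cdot\Phi(u)$ with $u=(u_1,\dots,u_{d-1})$. Then $\nabla F=0$ means that $\Phi(u)=0$ and $u_d^T\Phi'(u)=0$. Take a component of $\{\Phi=0\}$ of codimension $\gamma$. At each of its smooth points the Jacobian $\Phi'(u)$ annihilates the tangent space, so it has rank at most $\gamma$. The second equation thus imposes at most $\gamma$ linear conditions on $u_d$. Hence $c\le2\gamma$.

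Now let $S$ be a component of $\{\nabla F=0\}$ of dimension $N-c$. Choose $N-c$ coordinates that are algebraically independent on $S$. Let $c_k$ be the number of coordinates of $u_k$ that were not chosen, so that $\sum_kc_k=c$. The projection of $S$ that forgets $u_k$ has codimension at most $c-c_k$, and it lies in $\{\nabla_{u_k}F=0\}$. Thus $\gamma\le c-c_k$ for every $k$. Averaging over $k$ gives $\gamma\le(1-1/d)c$.

The last assertion follows from (1.2) and (2.1). □

### 4.2. Blow-ups and zero patterns

For $d\ge3$, the value $r(\mathcal A)$ can also be recovered without changing any entry. Let $\mathcal E_t$ be the all-ones tensor of size $t\times\cdots\times t$. The blow-up $\mathcal A\otimes\mathcal E_t$ is obtained by repeating every slice $t$ times.

**Theorem 4.3.** *Let $d\ge3$. There is a constant $C$, depending on $\mathcal A$, such that for all $t\ge1$,*
$$0\le r(\mathcal A)-s(\mathcal A\otimes\mathcal E_t)\le Ct^{-1/2}.$$

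**Proof.** We factor over roots of unity, which enter as they do for complete multipartite hypergraphs in [5]. Put $f=\nabla F_{\mathcal A}$. The forms of the blow-up are
$$\lambda x_{j,l}^q-f_j(y),\qquad y_j=\sum_{l=1}^tx_{j,l},\qquad 1\le j\le N,\quad 1\le l\le t.$$
For each $j$, subtract the form with $l=1$ from the others. They become $\lambda\prod_{\omega^q=1}(x_{j,l}-\omega x_{j,1})$. Use multiplicativity, and eliminate the linear forms by Lemma 2.1(b) and (c). Up to a sign and a power of $\lambda$, the resultant is
$$\prod_{(\omega_{j,l})}\operatorname{Res}\bigl(\lambda x^{[q]}-f(\Omega x)\bigr),\qquad \Omega=\operatorname{diag}(\Omega_j),\quad \Omega_j=1+\sum_{l=2}^t\omega_{j,l}.$$
The product runs over all $q^{N(t-1)}$ choices of $q$th roots of unity. Choosing these roots independently and uniformly, we obtain
$$s(\mathcal A\otimes\mathcal E_t)=\mathbb E\bigl[q^{1-N}\operatorname{nz}(f\circ\Omega,x^{[q]})\bigr].\tag{4.1}$$

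By Lemma 2.2, the quantity in brackets is at most $r(\mathcal A)$, and for invertible $\Omega$ it equals $q^{1-N}\operatorname{nz}(f,\Omega^{-q}x^{[q]})$. By Theorem 3.2, it equals $r(\mathcal A)$ unless $P(\Omega_1,\dots,\Omega_N)=0$, where $P$ is a nonzero polynomial independent of $t$.

Since $q\ge2$, there is a $q$th root of unity $\zeta\ne1$. Fix $j$. With probability $1-O(1/t)$, at least $(t-1)/q$ of the $\omega_{j,l}$ lie in $\{1,\zeta\}$. Condition on which ones do and on the values of the others. Then $\Omega_j$ is an injective function of a symmetric binomial variable. So $\Omega_j$ takes any given value with probability $O(t^{-1/2})$, uniformly in that value.

The $\Omega_j$ are independent. Substituting them into $P$ one at a time, as in the Schwartz–Zippel lemma, shows that $P(\Omega)=0$ has probability $O(t^{-1/2})$. □

The support of $\mathcal A$ is a $d$-partite $d$-uniform hypergraph on $N$ vertices. For such a hypergraph $\mathcal H$, let $\nu(\mathcal H)$ and $\nu^*(\mathcal H)$ be its matching number and fractional matching number. For $d=2$, the next statement is the classical equality of generic rank and matching number.

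**Proposition 4.1.** *Every tensor supported in $\mathcal H$ satisfies $s(\mathcal A)\le d\,\nu^*(\mathcal H)$. A generic tensor supported in $\mathcal H$ satisfies $s(\mathcal A)\ge\kappa_d\,\nu(\mathcal H)$.*

**Proof.** By linear programming duality there are weights $\tau_j\ge0$ of total $\nu^*$ whose sum over each edge is at least $1$. For $\lambda>0$, substitute $x_j\mapsto\lambda^{\tau_j}x_j$ in $\lambda x^{[q]}-\nabla F_{\mathcal A}$. The resultant is multiplied by $\lambda^{q^N\nu^*}$, and the coefficients of the $j$th form become $O(\lambda^{1-\tau_j})$ as $\lambda\to0$. So the original resultant vanishes at $0$ to order at least
$$q^{N-1}(N-\nu^*)-q^N\nu^*=q^{N-1}(N-d\nu^*).$$

A single edge has $d^{d-1}$ nonzero eigenvalues [5]. By Lemma 2.1(c), the indicator tensor of a maximum matching has $s=\kappa_d\nu$. The condition $s\ge\kappa_d\nu$ is Zariski open, so it holds generically. □

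## 5. The singular values of a generic tensor

In this section we compute the count for a generic tensor. We use the logarithmic Chern class method of [2], and MacMahon's master theorem, which Ekhad and Zeilberger [8] applied to the Euclidean count of [9].

For $a\in\mathbb Z_{\ge0}^d$ put $|a|=\sum_ka_k$. Let $\beta(a)$ be the coefficient of $h_1^{a_1}\cdots h_d^{a_d}$ in $\prod_k\bigl(\sum_{l\ne k}h_l\bigr)^{a_k}$.

**Theorem 5.1.** *A generic $\mathcal A\in\mathbb C^{n_1\times\cdots\times n_d}$ satisfies*
$$s(\mathcal A)=r(\mathcal A)=\kappa_d\sum_{0\le a_k<n_k}\beta(a)q^{-|a|}.\tag{5.1}$$
*For fixed $d$, this number is $(d-o(1))\min_kn_k$ as $\min_kn_k\to\infty$.*

**Proof.** Put $F=F_{\mathcal A}$, $Q_k=\sum_i(u_k)_i^d$ and $X=\prod_k\mathbb P^{n_k-1}$. By Bertini's theorem, $E=\{FQ_1\cdots Q_d=0\}$ is a simple normal crossing divisor. The form
$$\omega=\mathrm d\log\bigl(F^d/(Q_1\cdots Q_d)\bigr)$$
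is a section of $\Omega^1_X(\log E)$. Its residues are nonzero, so it has no zero on $E$. Its zero scheme is complete and lies in the affine variety $X\setminus E$, so it is finite. Its length is the top Chern number
$$\ell=[h_1^{n_1-1}\cdots h_d^{n_d-1}]\ \frac1{1-\sum_kh_k}\prod_k\frac{(1-h_k)^{n_k}}{1-dh_k}.$$

Consider the equations $\nabla F=\lambda x^{[q]}$ with $\lambda\ne0$ and $x\ne0$. Every $u_k$ is nonzero, since otherwise all of them would vanish. Euler's identity gives $F=\lambda Q_k$ for each $k$. If $F=0$, then all $Q_k=0$ and $\mathrm dF=(\lambda/d)\sum_k\mathrm dQ_k$, which contradicts normal crossings.

So the scheme (2.2) lies in
$$\{Q_1=\cdots=Q_d\ne0,\ F\ne0\}\subset\mathbb P^{N-1},$$
where it is cut out by $\nabla_{u_k}F/F=u_k^{[q]}/Q_k$. The displayed variety is an étale cover of $X\setminus E$ of degree $d^{d-1}$, and these equations are the pullback of $\omega=0$. Hence $\operatorname{nz}(\operatorname{sym}(\mathcal A))=d^{d-1}\ell$.

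Write $\ell$ as a residue and substitute $h_k=z_k/(q+z_k)$. This gives
$$\ell=q^{N-d}[z_1^{n_1-1}\cdots z_d^{n_d-1}]\frac1{\Delta(z)\prod_k(1-z_k)},\qquad \Delta(z)=\Bigl(1-\sum_k\frac{z_k}{q+z_k}\Bigr)\prod_k\Bigl(1+\frac{z_k}q\Bigr).$$
Here $\Delta(z)=\det\bigl(I-\operatorname{diag}(z)(J-I)/q\bigr)$, where $J$ is the all-ones matrix. The master theorem gives
$$\frac1{\Delta(z)}=\sum_a\beta(a)q^{-|a|}z^a,$$
and the formula for $s(\mathcal A)$ follows. The generic value of $s$ is its maximum over the format, so Theorem 4.1(a) gives $r(\mathcal A)=s(\mathcal A)$.

For the asymptotics put $n=\min_kn_k$. Theorem 4.2 gives $r(\mathcal A)\le d\operatorname{PR}(\mathcal A)\le dn$. Since $\beta(a)\ge0$, it suffices to treat the format $n\times\cdots\times n$.

Consider the measure on $[0,\infty)^d$ that puts mass $\kappa_d\beta(a)q^{-|a|}/n$ at $a/n$ for each $a\in\mathbb Z_{\ge0}^d$. Since $\beta(a)\le q^{|a|}$, its Laplace transform converges for all $\theta_1,\dots,\theta_d>0$. It equals
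$$\frac{\kappa_d}{n\,\Delta(e^{-\theta_1/n},\dots,e^{-\theta_d/n})}\ \longrightarrow\ \frac{\kappa_d}{(d/q)^d(q/d^2)\sum_k\theta_k}=\frac d{\sum_k\theta_k}.$$
The limit is the transform of $d$ times the image of Lebesgue measure on $[0,\infty)$ under $t\mapsto(t,\dots,t)$. This measure gives mass $d$ to $[0,1)^d$ and no mass to its boundary. By the continuity theorem for Laplace transforms, the masses of $[0,1)^d$ tend to $d$. By (5.1), these masses are $s(\mathcal A)/n$. □

**Corollary 5.1.** *The constant $d$ in $s(\mathcal A)\le d\operatorname{PR}(\mathcal A)$ cannot be lowered. For a generic tensor of size $n\times\cdots\times n$ and fixed order, the proportion of nonzero eigenvalues of $\operatorname{sym}(\mathcal A)$ tends to $1$ as $n\to\infty$.*

**Proof.** We have $\operatorname{PR}(\mathcal A)\le n$, and the proportion equals $s(\mathcal A)/(dn)$. □

## 6. Examples

We illustrate the results for $d=3$, where $q=2$ and $\kappa_3=9/4$.

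**Example 6.1.** For the format $2\times2\times2$, the sum in (5.1) is $1+3/4+2/8=2$. So $r=9/2$ generically, and $144$ of the $192$ eigenvalues of the embedding are nonzero. This agrees with Theorem 4.1, since after a change of bases a generic tensor of this format is a direct sum of two $1\times1\times1$ tensors.

**Example 6.2.** For the format $2\times3\times4$, the sum is $159/64$. So generically $1431$ of the $2304$ eigenvalues are nonzero. The sparse tensor $\mathcal F$ of [3, Example 6.10] has this format, with nonzero entries in positions $(2,3,1)$, $(2,1,2)$, $(2,3,3)$ and $(1,2,4)$. After a change of bases and the removal of a zero slice, it is the direct sum of a $1\times1\times1$ tensor and a nonsingular $1\times2\times2$ tensor. Hence $r(\mathcal F)=9/4+45/16=81/16$. Its embedding has at most $1296$ nonzero eigenvalues, and exactly $1296$ after a generic scaling.

**Example 6.3.** The all-ones tensor $\mathcal E_2$ has geometric rank $1$ and $r(\mathcal E_2)=9/4$. A generic scaling therefore gives $72$ nonzero eigenvalues. In (4.1), however, each $\Omega_j$ is $0$ or $2$, and only one of the eight choices contributes. So $\operatorname{sym}(\mathcal E_2)$ has $9$ nonzero eigenvalues, and $s(\mathcal E_2)=9/32<3/2$. The lower bound in (1.2) thus fails for $s$ itself, even for a positive tensor.

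Two questions are not settled here.

- For $d\ge3$, does every unscaled tensor satisfy $s(\mathcal A)\ge c_d\operatorname{GR}(\mathcal A)$ with some smaller constant $c_d>0$?
- What is the best constant in the upper bound for $r$ in terms of GR? Theorems 4.2 and 5.1 place it between $d$ and $2(d-1)$.
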